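# Hessian Damping Makes the Deep Inverse Prior Select Minimum-Norm Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrained network that fits the data of an underdetermined inverse problem has to pick one solution among many. We identify the solution it picks when the unpenalized square loss is minimized by the inertial system with constant viscous damping $\alpha$ and Hessian-driven damping $\beta$, in the regime where $\alpha\beta$ and $\beta/\alpha$ are large. For wide two-layer homogeneous networks with a small random initialization, and for every forward operator, training converges to an exact interpolant whose atomic norm is globally minimal up to any prescribed error. This covers the $\ell^1$ norm, the nuclear norm and the variation norms of nonlinear neurons. The corresponding statement for gradient flow is known to be false. At initialization scale $\sigma$, it suffices that $\alpha\beta\gtrsim\log^2(1/\sigma)$, and nearly logarithmic growth is necessary. For analytic networks of any depth, the selected weights generically approach a local minimizer of a Euclidean distance over the interpolating weights. We deduce recovery bounds for non-injective operators and extend the global result to an inertial algorithm.

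**Keywords:** Deep Inverse Prior, Implicit regularization, Hessian damping, Momentum, Atomic norms, Stable recovery

## 1. Introduction

### 1.1 Motivation

Suppose that a signal $\bar x\in\mathbb R^n$ is observed through
$$y=A\bar x+\varepsilon\in\mathbb R^m .$$
The Deep Image/Inverse Prior (DIP) [24] estimates $\bar x$ by fitting an untrained network to $y$, with no penalty term. When $A$ has a kernel, the quality of the estimate depends entirely on which solution the optimizer reaches.

Buskulic, Fadili and Quéau [8] analyze the DIP trained with inertia and Hessian damping. They prove exponential decay of the loss near a good initialization. They also prove a recovery bound, assuming that $A$ is injective on a tangent cone to the set of signals that the network can generate. If $\bar x$ is an interior point of that set, the assumption says that $A$ is injective. Their analysis does not determine which solution is selected, nor whether the damping parameters affect the choice.

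We show that they do. With strong Hessian damping, the implicit regularization of the same system is described by a variational problem. For two-layer networks this problem is convex, and training solves it globally.

### 1.2 Problem statement

Let $g:\mathbb R^p\to\mathbb R^n$ map the weights of a network with fixed input to its output. Set
$$f(\theta)=\tfrac12\|Ag(\theta)-y\|^2,\qquad \mathcal M=\{\theta: f(\theta)=0\}.$$
As in [8], the weights follow the system of Alvarez, Attouch, Bolte and Redont [1]:
$$\ddot\theta+\alpha\dot\theta+\beta\frac{d}{dt}\nabla f(\theta)+\nabla f(\theta)=0. \tag{DIN}$$
It contains no penalty and no distinguished point of $\mathbb R^p$. Its equilibria are the critical points of $f$.

The tuning in [8] has $\alpha\beta=1/2$. We assume throughout that $\alpha\beta\ge2$, and use the parameters
$$\gamma=\alpha\beta-1\ge1,\qquad \lambda=\frac{\beta^2}{\alpha\beta-1}. \tag{1}$$
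They can be chosen independently, by taking $\beta=\sqrt{\lambda\gamma}$ and $\alpha=(1+\gamma)/\beta$.

### 1.3 General notations

Norms are Euclidean for vectors and spectral for matrices. The Jacobian of $g$ is $J_g$, the unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, and $\mathbb B(u,R)$ is the open ball with center $u$ and radius $R$. Along a trajectory we write $x(t)=g(\theta(t))$ and $r(t)=Ax(t)-y$. For a cone $\mathcal D$, we set
$$\lambda_{\min}(A;\mathcal D)=\inf\{\|Au\|:u\in\mathcal D,\ \|u\|=1\}.$$

### 1.4 Contributions

Our main result is Theorem 2. For wide two-layer homogeneous networks, (DIN) converges to an exact solution of $Ax=y$ that minimizes the atomic norm of the architecture, up to any prescribed error. No isometry, commutativity or nondegeneracy condition is placed on $A$, and convergence is part of the conclusion. To our knowledge, this is the first global minimum-norm theorem for the square loss that covers nonlinear networks trained without a penalty or injected noise.

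Corollary 1 gives the resulting recovery bound, and Proposition 2 shows that the growth condition on $\alpha\beta$ cannot be dropped. Theorem 1 is a local counterpart for networks of any depth. Theorem 3 treats the algorithm.

These results rest on a length inequality, Lemma 1. It shows that a small weight norm attained early in training is preserved for all later times.

## 2. Prior Work

**Implicit regularization with the square loss.** Gradient flow on diagonal networks approaches the minimal $\ell^1$ norm as the initialization vanishes [26]. Gunasekar et al. [15] conjectured the analogous statement for matrix factorization and the nuclear norm, and Li, Luo and Lyu [18] refuted it. Low-rank recovery does hold under restricted isometry [17]. For infinitely wide two-layer networks, Chizat and Bach [12] identify the variation norm as the implicit regularizer, for classification losses and under convergence assumptions. Label noise induces regularizers that depend on the measurements [19, 27].

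**Inertia and Hessian damping.** Nonconvex analyses of (DIN) address convergence and saddle avoidance [1, 9, 20]. The implicit bias of heavy-ball momentum, where $\beta=0$, is studied in [14, 22]. In convex problems, minimum-norm solutions are obtained by adding a vanishing Tikhonov term [2]. Closer to our mechanism, Boţ and Nguyen [5] identify certain second-order systems with time-dependent coefficients with Tikhonov flows that have a fixed anchor. Their operators are monotone. Here the coefficients are constant, the anchor moves and the loss is nonconvex.

**Training with explicit weight decay.** Boursier, Pesme and Dragomir [6] show that small weight decay produces interpolation followed by norm descent along $\mathcal M$, building on [16, 19]. The finite-time part of our proof of Theorem 1 follows their method. Chizat and Bach [11] prove that a mean-field gradient flow is globally optimal if it converges; see also [23]. Our Lemma 4 adapts their escape argument to the inertial phase space.

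## 3. Continuous-time Setting

The following assumption is in force throughout.

> **(A-1)** The map $g$ is $C^1$ and $J_g$ is locally Lipschitz.

### 3.1 Well-Posedness

A solution of (DIN) is a $C^1$ curve $\theta$ such that $P=\dot\theta+\beta\nabla f(\theta)$ is $C^1$ and $\dot P+\alpha\dot\theta+\nabla f(\theta)=0$. The next statement is a rescaled form of the first-order formulation in [1].

**Proposition 1.** *Let $a=\gamma/\beta$ and $z=\theta+P/a$. In the time variable $at$, (DIN) is equivalent to*
$$\theta'=-\lambda\nabla f(\theta)-(\theta-z),\qquad z'=\frac{\theta-z}{\gamma}. \tag{2}$$
*Every initial condition gives a unique global solution. The energy $E=2\lambda f(\theta)+\|\theta-z\|^2$ satisfies*
$$E'=-\frac{2N^2}{\gamma},\qquad\text{where } N^2=\|\theta-z\|^2+\gamma\|\theta'\|^2. \tag{3}$$

*Proof.* The definition of $z$ reads $\dot\theta=-\beta\nabla f-a(\theta-z)$. Since $\alpha=a+1/\beta$, the equation for $P$ is equivalent to $\dot z=(\theta-z)/\beta$. Dividing both equations by $a$ gives (2), and (3) follows by differentiation. The vector field is locally Lipschitz. By (3), the integral of $\|\theta'\|^2+\gamma\|z'\|^2$ is at most $E(0)/2$, which excludes blow-up. ∎

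From now on, $t$ and primes refer to the time of (2). We call $z$ the *anchor*.

### 3.2 Convergence and Implicit Regularization Guarantees

We first consider networks of arbitrary depth.

> **(A-2)** The map $g$ is real-analytic, and $AJ_g(\theta)$ has rank $m$ at every $\theta\in\mathcal M$.

Sigmoid, tanh and softplus networks are analytic. The rank condition holds for almost every $y$ by Sard's theorem, and it makes $\mathcal M$ an analytic manifold.

Let $\mathcal U$ be the set of points $\theta_0$ from which the gradient flow of $f$ converges to a point $\pi(\theta_0)\in\mathcal M$. Given $z_0\in\mathbb R^p$, consider the problem
$$\min_{\theta\in\mathcal M}\ \tfrac12\|\theta-z_0\|^2. \tag{4}$$
Let $\vartheta(t)$ be the Riemannian gradient flow of (4) started at $\pi(\theta_0)$. It is bounded, so by Łojasiewicz's theorem it converges to a critical point $\theta^\sharp$ of (4). Moreover $\|\theta^\sharp-z_0\|\le\|\pi(\theta_0)-z_0\|$.

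**Theorem 1.** *Assume (A-2), and start (2) at $(\theta_0,z_0)\in\mathcal U\times\mathbb R^p$.*

*(i) Suppose that $\theta^\sharp$ is a strict local minimizer of (4). For all large $\lambda$ and $\gamma$, the trajectory converges to a point $\theta_\infty\in\mathcal M$. Moreover $\theta_\infty\to\theta^\sharp$ as $\lambda,\gamma\to\infty$.*

*(ii) The hypothesis of (i) holds for almost every $(\theta_0,z_0)\in\mathcal U\times\mathbb R^p$.*

*(iii) Let $z_0=\theta_0$. Suppose that $J_g(\theta_0)$ is onto with least singular value $s_0$, that $J_g$ is $\ell$-Lipschitz on $\mathbb B(\theta_0,s_0/(2\ell))$, and that $\pi(\theta_0)$ lies in this ball. Then $\theta^\sharp$ is the unique global minimizer of (4).*

*Proof.* See Section 3.5.2.

### 3.3 Discussion and consequences

**Role of $\alpha$ and $\beta$.** In (2), a spring ties the weights to an anchor that moves $\gamma$ times more slowly. For $t\ll\gamma$, the spring acts as weight decay toward $z_0$ with strength $1/\lambda$. At times of order $\gamma$, the anchor is dragged all the way to the weights, and this penalty disappears. The difficulty is to prove that the solution chosen in the first phase survives the second.

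**Role of the initial velocity.** The choice $z_0=\theta_0$ means $\dot\theta(0)=-\beta\nabla f(\theta_0)$. The ball in (iii) is the one used in [7, 8], and the initialization condition of [7] keeps the gradient flow inside it. In that regime, strong Hessian damping selects the interpolating network closest to the initialization.

Gradient flow does not have this property. For $f=(\theta_1\theta_2-1)^2/2$, it conserves $\theta_1^2-\theta_2^2$. Passing from a critical point of (4) with Lagrange multiplier $q$ back to $\theta_0$ multiplies this quantity by $1-q^2$.

### 3.4 Wide Two-Layer DIP Network

We now turn to global optimality. Consider
$$g(\theta)=\sum_{j=1}^k\psi(w_j),\qquad\theta=(w_1,\dots,w_k)\in(\mathbb R^d)^k .$$

> **(A-3)** The neuron $\psi:\mathbb R^d\to\mathbb R^n$ is subanalytic and $C^1$ with Lipschitz Jacobian, and $\psi(cw)=c^2\psi(w)$ for $c\ge0$.
>
> **(A-4)** The vectors $\zeta_j=(\xi_j,\tilde\xi_j)\in\mathbb R^d\times\mathbb R^d$ are independent and uniform on $\mathbb S^{2d-1}$. The system (DIN) starts from $w_j(0)=\sigma\xi_j/\sqrt k$ and $\dot w_j(0)=\alpha\sigma\tilde\xi_j/\sqrt k$.

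Define
$$\mathcal R(x)=\inf\Big\{\sum_j\|w_j\|^2:\ \sum_j\psi(w_j)=x\Big\},\qquad Q(y)=\inf\{\mathcal R(x):Ax=y\},$$
where the first infimum is over finite sums of any length. The function $\mathcal R$ is the atomic norm, or gauge, generated by $\psi(\mathbb S^{d-1})$ [10]. It is convex and positively homogeneous, and $\|x\|\le B\mathcal R(x)$ with $B=\max_{\mathbb S^{d-1}}\|\psi\|$.

The following neurons satisfy (A-3). Here $U$ is a fixed matrix, for instance a convolution or a list of pixel coordinates, and scalar functions act entrywise.

| Neuron $\psi$ | Regularizer $\mathcal R$ |
|---|---|
| $2u\odot v$ | $\ell^1$ norm |
| $2uv^\top$ | nuclear norm |
| $ww^\top$ | trace on the positive semidefinite cone |
| $(Uu)_+^2-(Uv)_+^2$ | variation norm of a squared-ReLU generator |
| $b\big(Uu+\sqrt{(Uu)^2+e^2(b^2+u^\top u)}\big)$, with $e>0$ fixed | variation norm of a ReLU generator with rounded corner |

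We call $\psi$ *quadratic* if its components are quadratic forms, as in the first three rows.

**Theorem 2.** *Assume (A-3) and (A-4). Let $A$ and $y$ be arbitrary with $Q(y)<\infty$, and let $\eta>0$. There exists $\lambda_0$, and for every $\lambda>0$ there exist $C,\sigma_0>0$, with the following property. Let $\alpha,\beta$ correspond to $\lambda$ through (1), and suppose that*
$$\sigma\le\sigma_0,\qquad\alpha\beta\ge C\log^2(1/\sigma),\qquad k\ge\sigma^{-C}.$$
*If $\psi$ is quadratic, the last condition may be replaced by $k\ge2d$. Then the following statements hold with probability at least $1-\sigma$.*

*(i) For $C\log(1/\sigma)\le t\le\gamma/C$,*
$$\lambda\|Ax(t)-y\|^2+\mathcal R(x(t))\le\inf_x\big\{\lambda\|Ax-y\|^2+\mathcal R(x)\big\}+\eta .$$

*(ii) If $\lambda\ge\lambda_0$, then $\theta(t)$ converges to a point $\theta_\infty$, and $x_\infty=g(\theta_\infty)$ satisfies*
$$Ax_\infty=y,\qquad \mathcal R(x_\infty)\le\|\theta_\infty\|^2\le\inf_{Ax=y}\mathcal R(x)+\eta .$$

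*The constant $\lambda_0$ depends only on $\psi,A,y,\eta$. The constants $C,\sigma_0$ depend in addition on $\lambda$.*

*Proof.* See Section 3.5.3.

Thus early stopping yields variational regularization with a parameter set by the damping. Training to convergence yields the minimum-norm interpolant. For $\psi(w)=ww^\top$, part (ii) is the conclusion conjectured in [15], with (DIN) in place of gradient flow.

The theorem leads to a recovery bound on the descent cone
$$\mathcal D=\{c(x-\bar x):\ c\ge0,\ \mathcal R(x)\le\mathcal R(\bar x)\}.$$

**Corollary 1.** *In Theorem 2(ii), suppose that $\mathcal R(\bar x)<\infty$ and $\mu=\lambda_{\min}(A;\mathcal D)>0$. Then*
$$\|x_\infty-\bar x\|\le\frac{\|\varepsilon\|}{\mu}+B\Big(1+\frac{\|A\|}{\mu}\Big)\big(Q(\varepsilon)+\eta\big).$$

*Proof.* We adapt the argument of [10]. Subadditivity gives $Q(y)\le\mathcal R(\bar x)+Q(\varepsilon)$, so
$$\Delta:=(\mathcal R(x_\infty)-\mathcal R(\bar x))_+\le Q(\varepsilon)+\eta.$$
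Let $\hat x=x_\infty$ if $\Delta=0$, and $\hat x=x_\infty\mathcal R(\bar x)/\mathcal R(x_\infty)$ otherwise. Then $\|\hat x-x_\infty\|\le B\Delta$ and $\hat x-\bar x\in\mathcal D$. Hence $\mu\|\hat x-\bar x\|\le\|\varepsilon\|+\|A\|B\Delta$, and the triangle inequality concludes. ∎

For Gaussian $A$, one has $\mu>0$ with high probability once $m\gtrsim s\log(en/s)$ for $s$-sparse vectors, or $m\gtrsim s(n_1+n_2)$ for $n_1\times n_2$ matrices of rank $s$ [10]. These sample sizes do not depend on the conditioning of $\bar x$.

Finally, $\alpha\beta$ must grow as $\sigma\to0$, however large $\lambda$ and $k$ are. Identify $\mathbb R^4$ with $\mathbb C^2$, fix $s\in(0,1/2]$, and take
$$\psi(w^+,w^-)=\big((w^+)^2,(w^-)^2\big),\qquad Ax=Dx^++\tfrac12x^-,\qquad y=1+i, \tag{5}$$
where $D$ multiplies the imaginary part by $s$. Here $\mathcal R(x)=|x^+|+|x^-|$ and $Q(y)\le2\sqrt2$.

**Proposition 2.** *In example (5), for every $\lambda\ge4$ there is $c>0$ with the following property. If*
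$$\gamma\log(1+\gamma)\le c\log(1/\sigma)\qquad\text{and}\qquad \frac1k\sum_j\zeta_j\zeta_j^\top\succeq \frac{I}{16},$$
*then training converges to an interpolant with $\mathcal R(x_\infty)\ge1/(2s)$.*

*Proof.* See Section 3.5.4.

The second condition has probability tending to one as $k\to\infty$. The minimum can therefore be missed by an arbitrarily large factor.

**Limitations.** The constants in Theorem 2 are not explicit, and we claim no acceleration in this regime. The proof uses the small random initial velocity, so it does not cover a start exactly at rest. Unrounded ReLU neurons are not covered. A gap remains between the necessary and the sufficient growth of $\alpha\beta$.

### 3.5 Proofs

#### 3.5.1 A length inequality

We use the Łojasiewicz inequality in the following form [4, Theorem 3.1]. If $G$ is $C^1$ and subanalytic, each point $u_0$ has a neighborhood on which
$$\|\nabla G\|\ge c\,|G-G(u_0)|^{1-\nu} \tag{6}$$
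for some $c>0$ and $\nu\in(0,1/2]$.

Apply this to $f$ and use compactness. Under (A-2) or (A-3), for every $R$ there are $c,\nu,f_0>0$ such that
$$\|\nabla f(\theta)\|\ge c f(\theta)^{1-\nu}\qquad\text{whenever }\|\theta\|\le R\text{ and } f(\theta)\le f_0. \tag{7}$$

**Lemma 1.** *Assume (7), and set*
$$\Psi(E)=\sqrt E+\frac{\sqrt2}{c\nu}\Big(\frac E{2\lambda}\Big)^{\nu}.$$
*Suppose that $E(t_0)\le2\lambda f_0$ and $\|z(t_0)\|+\Psi(E(t_0))<R$. Then $\theta(t)$ converges to a point of $\mathcal M$, and for all $t\ge t_0$,*
$$\|\theta(t)-z(t_0)\|\le\int_{t_0}^t\|z'\|+\Psi(E(t))\le\Psi(E(t_0)). \tag{8}$$

What matters is that $\sqrt E$ has coefficient exactly one, while the other term vanishes as $\lambda\to\infty$, uniformly in $\gamma$.

*Proof.* We may assume $E>0$, since a state with $E=0$ is an equilibrium. By (3), $f\le f_0$ for $t\ge t_0$. By (2) and $\gamma\ge1$,
$$\lambda\|\nabla f\|\le\|\theta'\|+\|\theta-z\|\le\sqrt2N.$$
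As long as $\|\theta\|\le R$, it follows that
$$2N\Psi'(E)=\frac N{\sqrt E}+\frac{\sqrt2N}{c\lambda}\Big(\frac E{2\lambda}\Big)^{\nu-1}\ge\Big(\frac{\|\theta-z\|^2}{E}\Big)^{1/2}+\Big(\frac{2\lambda f}{E}\Big)^{1-\nu}\ge1. \tag{9}$$
The last step holds because the two fractions lie in $[0,1]$ and sum to one. Hence
$$\Psi(E)'=-\frac{2N^2\Psi'(E)}\gamma\le-\frac N\gamma\le-\|z'\|.$$
Since $\|\theta-z\|\le\Psi(E)$, this gives (8). In turn, (8) keeps $\|\theta\|$ below a constant smaller than $R$, so (8) holds for all $t\ge t_0$.

The anchor has finite length, so it converges. If $E$ had a positive limit, (9) would bound $N$ from below, contradicting (3). Thus $E\to0$, and $\theta$ converges to the limit of $z$, which lies in $\mathcal M$. ∎

#### 3.5.2 Proof of Theorem 1

On $\mathcal M$, the Hessian of $f$ has rank equal to the codimension of $\mathcal M$. In this situation $\pi$ is defined and $C^2$ near $\mathcal M$ [13], and at a point of $\mathcal M$ its differential is the orthogonal projector onto the tangent space [19, Lemma 4.3].

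The map $\pi$ is constant along the gradient flow, whose finite-time maps are local diffeomorphisms. Therefore $\mathcal U$ is open, $\pi:\mathcal U\to\mathcal M$ is a $C^2$ submersion, and $D\pi\,\nabla f=0$.

**(i)** Fix $T>0$. We first show that, as $\lambda,\gamma\to\infty$,
$$\theta(T)\to\vartheta(T),\qquad z(T)\to z_0,\qquad E(T)\to\|\vartheta(T)-z_0\|^2. \tag{10}$$
The curve $u\mapsto\theta(u/\lambda)$ converges to the gradient flow of $f$ on bounded intervals, uniformly in $\gamma\ge1$. So there are times $t_\lambda\to0$ with $\theta(t_\lambda)\to\pi(\theta_0)$ and $z(t_\lambda)\to z_0$.

Choose a compact neighborhood $\mathcal K\subset\mathcal U$ of $\vartheta([0,T])$ on which $\|\nabla f\|^2\ge2cf$ for some $c>0$. Consider times in $[t_\lambda,T]$ before $\theta$ leaves $\mathcal K$. There $z=z_0+o(1)$ and
$$f'\le-\lambda\|\nabla f\|^2+C\|\nabla f\|\le-c\lambda f+C'/\lambda .$$
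Consequently
$$f(\theta(t))\le f(\theta(t_\lambda))e^{-c\lambda(t-t_\lambda)}+C''/\lambda^2, \tag{11}$$
and $\theta-\pi(\theta)=o(1)$ uniformly. Also
$$\pi(\theta)'=-D\pi(\theta)(\theta-z)=-D\pi(\pi(\theta))(\pi(\theta)-z_0)+o(1).$$
Up to the error term, this is the equation of $\vartheta$. Grönwall's lemma gives $\theta-\vartheta\to0$ uniformly, so no exit from $\mathcal K$ occurs. Finally, (11) gives $\lambda f(\theta(T))\to0$, which proves (10).

Let $d^\sharp=\|\theta^\sharp-z_0\|$, and let $b>0$ be small. By strict minimality and compactness, there are $\kappa,f_1>0$ such that
$$\|\theta-z_0\|>d^\sharp+2\kappa\qquad\text{whenever }\|\theta-\theta^\sharp\|=b\text{ and }f(\theta)\le f_1 .$$
Choose $T$ with $\|\vartheta(T)-\theta^\sharp\|<\min(b,\kappa)$. For large $\lambda$ and $\gamma$, (10) allows us to apply Lemma 1 at time $T$, with a fixed large $R$. The trajectory then converges to a point of $\mathcal M$, and for all $t\ge T$,
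$$\|\theta(t)-z_0\|\le d^\sharp+2\kappa,\qquad f(\theta(t))\le f_1 .$$
It therefore cannot leave $\mathbb B(\theta^\sharp,b)$. Since $b$ is arbitrarily small, (i) follows.

**(ii)** For almost every $z_0$, the objective in (4) is a Morse function [21, Theorem 6.6]. It then has countably many critical points, and those that are not strict local minimizers have stable manifolds of measure zero in $\mathcal M$. The preimage of a null set under the submersion $\pi$ is null. Fubini's theorem concludes.

**(iii)** The point $\theta^\sharp$ lies in the stated ball, on which the least singular value of $J_g$ is at least $s_0/2$. Criticality gives $\theta^\sharp-\theta_0=J_g(\theta^\sharp)^\top q$ with $q\in\operatorname{ran}A^\top$, and hence $\ell\|q\|<1$.

If $\theta\in\mathcal M$ lies in the ball, then $\langle q,g(\theta)-g(\theta^\sharp)\rangle=0$. Taylor's formula yields
$$\|\theta-\theta_0\|^2\ge\|\theta^\sharp-\theta_0\|^2+(1-\ell\|q\|)\|\theta-\theta^\sharp\|^2 .$$
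Points outside the ball are also farther from $\theta_0$ than $\theta^\sharp$ is. ∎

#### 3.5.3 Proof of Theorem 2

We find a time at which the energy is nearly optimal while the anchor is still near zero, and then apply Lemma 1. Constants in this subsection never depend on $k$, $\sigma$ or $\gamma$. Set
$$F(\theta)=\lambda f(\theta)+\tfrac12\|\theta\|^2,\qquad V_r(w)=\lambda\langle r,A\psi(w)\rangle+\tfrac12\|w\|^2 .$$
Then $\theta'=-\nabla F(\theta)+z$, and each pair $(w_j,z_j)$ solves
$$w'=-\nabla V_{r(t)}(w)+v,\qquad v'=(w-v)/\gamma. \tag{12}$$
By (A-3), $g$ and $\nabla f$ are bounded and Lipschitz on balls, uniformly in $k$.

Let $\rho=(1+\lambda\|y\|^2)^{1/2}$. Under (A-4) we have $\|z(0)\|\le C_0\sigma$, and $E(0)\le\rho^2$ for small $\sigma$. By (3), for all $t$,
$$\|\theta-z\|\le\rho,\qquad\|r\|\le\rho/\sqrt\lambda,\qquad\|z(t)\|\le C_0\sigma+\rho t/\gamma. \tag{13}$$

The first lemma applies the Carathéodory reduction familiar from representer theorems [3].

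**Lemma 2.** *The constants in (7) can be chosen independently of $k$. Moreover, for given $\lambda$ and $R$, there is a continuous function $S\ge0$, independent of $k$, such that $1/S$ is locally integrable and $\|\nabla F(\theta)\|\ge S(F(\theta))$ for $\|\theta\|\le R$.*

*Proof.* Fix $\theta$ with residual $r$, and define
$$\Gamma(w)=\big(A\psi(w),\ \|w\|^2,\ \|D\psi(w)^\top A^\top r\|^2\big)\in\mathbb R^{m+2}.$$
By Carathéodory's theorem for cones, $\sum_j\Gamma(w_j)=\sum_{j\in I}c_j\Gamma(w_j)$ with $c_j\ge0$ and $|I|\le m+2$. The map $\Gamma$ is 2-homogeneous. So the neurons $\sqrt{c_j}\,w_j$, padded with zeros, form a network of width $m+2$ with the same $r$, $\|\theta\|$ and $\|\nabla f\|$.

This network has the same $F$. It also has the same $\|\nabla F\|$, because Euler's identity gives $\langle\nabla f,\theta\rangle=2\langle r,r+y\rangle$.

It is thus enough to treat width $m+2$, which settles the first claim. For the second, cover the closed ball by finitely many neighborhoods on which (6) holds for $F$. We may then take $S(u)=c\min\{1,\operatorname{dist}(u,Z)\}^{1-\nu}$ for a finite set $Z$. ∎

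**Lemma 3.** *There is a constant $L_0$ with the following property. If $T\ge1$ and $\omega:=C_0\sigma+\rho T/\gamma\le1/T$, then*
$$\int_0^T(\|\theta'\|+\|r'\|)\,dt\le L_0 .$$

*Proof.* On $[0,T]$, (13) gives $\|z\|\le\omega$ and $\|\theta\|\le\rho+1$. Take $S$ from Lemma 2 with $R=\rho+1$, and set
$$\varphi(u)=\int_0^u\frac{dv}{\max\{S(v),2\omega\}}.$$
Along the trajectory, $0\le\varphi(F)\le C$ with $C$ independent of $\omega$. We have $F'=-\|\nabla F\|^2+\langle\nabla F,z\rangle$, and we distinguish two cases.

If $\|\nabla F\|\ge2\omega$, then $F'\le-\|\nabla F\|^2/2$ and $\varphi'(F)\ge1/\|\nabla F\|$. Hence $\varphi(F)'\le-\|\nabla F\|/2\le-\|\theta'\|/3$.

Otherwise $\|\theta'\|\le3\omega$ and $F'\le\omega^2/4$, so $\varphi(F)'\le\omega/8$.

In both cases $\|\theta'\|\le-3\varphi(F)'+4\omega$. Integrate, using $\omega T\le1$ and $\|r'\|\le C\|\theta'\|$. ∎

Fix $\delta\in(0,1)$, and consider the compact set of residuals
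$$\mathcal P=\Big\{r:\ \|r\|\le\rho/\sqrt\lambda,\ \min_{\mathbb S^{d-1}}V_r\le-\delta\Big\}.$$

**Lemma 4.** *There is $\kappa\in(0,1/2]$ such that every $r_1\in\mathcal P$ admits a unit vector $w_*$ with the following property. Suppose that $\gamma\ge1/\kappa$ and $\|r(t)-r_1\|\le\kappa$ on $[t_1,t_2]$. If a solution of (12) lies at time $t_1$ in a positive multiple of $\mathbb B((w_*,0),\kappa)$, then*
$$\|w(t_2)\|\ge e^{\delta(t_2-t_1)/2}\|w(t_1)\|.$$

*Proof.* Fix $r_*\in\mathcal P$, write $V=V_{r_*}$, and let $w_*$ minimize $V$ on the sphere. By (6), applied to $V(w)/\|w\|^2$, the restriction of $V$ to the sphere has finitely many critical values. Choose a regular value $-l\in(-\delta,-\delta/2)$. On that level set, the spherical gradient satisfies $\|\nabla_{\mathbb S}V\|\ge b>0$.

For $e>0$, define the open cone
$$\mathcal C=\{(w,v):\ V(w)<-l\|w\|^2,\ \|v\|<e\|w\|\}.$$
Suppose that $\|r(t)-r_*\|\le e$. On the closure of $\mathcal C$ we then have $w'=-\nabla V(w)+u$ with $\|u\|\le C_1e\|w\|$. Choose $e$ so that $C_1e<\min(b,\delta/2)$. Euler's identity gives
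$$\|w\|'\ge(2l-C_1e)\|w\|\ge\tfrac\delta2\|w\|.$$

It remains to check that solutions cannot leave $\mathcal C$. Let $\hat w=w/\|w\|$. On the face $V(\hat w)=-l$,
$$V(\hat w)'\le-\|\nabla_{\mathbb S}V\|\big(\|\nabla_{\mathbb S}V\|-C_1e\big)<0 .$$
On the face $\|v\|=e\|w\|$, we have $\|v\|'\le\|w\|/\gamma<e\|w\|'$ provided that $\gamma>2/(e\delta)$. Thus $\mathcal C$ is forward invariant.

The cone contains a ball around $(w_*,0)$. Covering $\mathcal P$ by finitely many balls $\mathbb B(r_*,e/2)$ gives a uniform $\kappa$. ∎

Next we need enough neurons to enter this cone. We use one of two events, each of probability at least $1-\sigma$.

**(G)** *Every spherical cap contains a fraction of the $\zeta_j$ that differs from its uniform measure by at most $C/(\sigma\sqrt k)$.* Caps form a Vapnik–Chervonenkis class, so the expected maximal deviation is at most $C/\sqrt k$ [25, Theorem 8.3.23]. Markov's inequality gives the claim.

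**(Q)** *If $k\ge2d$ and $\sigma$ is small, then $\frac1k\sum_j\zeta_j\zeta_j^\top\succeq\sigma^3I$.* To see this, form $\lfloor k/(2d)\rfloor$ disjoint blocks of $2d$ vectors. If a block has least singular value at most $u$, then one of its vectors is within $\sqrt{2d}\,u$ of the span of the others. This has probability at most $Cu$. Take $u=\sigma/(2C)$. By Markov's inequality, with probability at least $1-\sigma$, at least half of the blocks have least singular value above $u$. The average is then at least $u^2I/(8d)\succeq\sigma^3I$.

We work on (Q) when $\psi$ is quadratic, and on (G) otherwise.

**Lemma 5.** *There are constants $K\ge2$ and $C_2$ such that the following holds for small $\sigma$. Let $t_1\ge\log(1/\sigma)$ and $\gamma\ge1/\kappa$. If $\psi$ is not quadratic, assume also that $k\ge e^{C_2t_1}$. If $\|r(t)-r_1\|\le\kappa$ on $[t_1,Kt_1]$ for some $r_1\in\mathcal P$, then $\|\theta(Kt_1)\|>\rho+1$.*

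*Proof.* Regard the realized path $r(\cdot)$ as given. Let $\Phi_t(\xi,\tilde\xi)$ be the solution of (12) with initial value
$$\big(\xi,\ \nabla V_{r(0)}(\xi)+(1+1/\gamma)\tilde\xi\big).$$
Since $\alpha/a=1+1/\gamma$, (A-4) gives $(w_j,z_j)(t)=\sigma k^{-1/2}\Phi_t(\zeta_j)$.

The field in (12) is positively homogeneous and globally Lipschitz, with a uniform constant by (13). Thus $\Phi_{t_1}$ is a positively homogeneous bijection of $\mathbb R^{2d}$. Both it and its inverse have Lipschitz constant at most $\Lambda=e^{Lt_1}$, for a constant $L$.

Let $u=\Phi_{t_1}^{-1}(w_*,0)$, so that $0<\|u\|\le\Lambda$. If a unit vector $\zeta$ satisfies $\|\zeta-u/\|u\|\|<\kappa\Lambda^{-2}$, then
$$\|u\|\,\Phi_{t_1}(\zeta)\in\mathbb B((w_*,0),\kappa).$$
Let $W(\zeta)$ be the first component of $\Phi_{Kt_1}(\zeta)$. Lemma 4 gives
$$\|W(\zeta)\|^2\ge\frac{e^{\delta(K-1)t_1}}{4\Lambda^2}.$$

These vectors $\zeta$ form a cap of measure at least $c\Lambda^{-4d}$. On (G), if $C_2$ is large, the cap contains a fraction at least $c\Lambda^{-4d}/2$ of the $\zeta_j$. If $\psi$ is quadratic, then $W$ is linear, and (Q) gives $\frac1k\sum_j\|W\zeta_j\|^2\ge\sigma^3\|W\|^2$. In both cases,
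$$\|\theta(Kt_1)\|^2\ge c\,\sigma^5\Lambda^{-4d-2}e^{\delta(K-1)t_1}.$$
Choose $K$ with $\delta(K-1)\ge(4d+2)L+6$. Since $\sigma\ge e^{-t_1}$, the right-hand side is at least $ce^{t_1}\ge c/\sigma$. This exceeds $(\rho+1)^2$ for small $\sigma$. ∎

*Proof of Theorem 2.*

**Step 1: An approximate dual certificate.** We may assume $\eta\le1$. Take $\delta=\eta/(12\rho^2)$ and an integer $N_0\ge L_0/\min(\kappa,\delta)$. Set
$$t_i=K^i\log(1/\sigma),\qquad T=t_{N_0}.$$
Choose $C$ large and $\sigma_0$ small. The hypotheses of the theorem then give $\omega\le1/T\le\delta$ and $\gamma\ge1/\kappa$. In the non-quadratic case they also give $k\ge e^{C_2T}$.

By Lemma 3, one of the windows $[t_i,t_{i+1}]$ with $i<N_0$ satisfies
$$\int_{t_i}^{t_{i+1}}(\|\theta'\|+\|r'\|)\le\min(\kappa,\delta).$$
This window has length at least one, so it contains a time $t_*$ with $\|\theta'(t_*)\|\le\delta$. Throughout the window, $\|r(t)-r(t_*)\|\le\kappa$ and $\|\theta\|\le\rho+1$. Lemma 5 therefore forces $r(t_*)\notin\mathcal P$. Writing $\theta_*=\theta(t_*)$ and $r=r(t_*)$, we obtain
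$$\|\nabla F(\theta_*)\|\le2\delta,\qquad V_r(w)\ge-\delta\|w\|^2\quad\text{for all }w. \tag{14}$$

**Step 2: Near-optimality of the energy.** Let $\bar\theta=(\bar w_j)$ be a network of any width. Convexity of the square loss in the output, Euler's identity and (14) give
$$
\begin{aligned}
F(\bar\theta)-F(\theta_*)&\ge\sum_jV_r(\bar w_j)-\sum_jV_r(w_j(t_*))\\
&\ge-\delta\|\bar\theta\|^2-\tfrac12\langle\nabla F(\theta_*),\theta_*\rangle\\
&\ge-2\delta F(\bar\theta)-\delta(\rho+1).
\end{aligned}
$$
The infimum of $2F(\bar\theta)$ over all widths equals
$$\mathcal T=\inf_x\{\lambda\|Ax-y\|^2+\mathcal R(x)\}\le\min\{Q(y),\rho^2\}.$$
Hence $2F(\theta_*)\le\mathcal T+2\delta(\rho^2+\rho+1)$.

Whenever $\|z\|\le\delta$, we have $|E-2F|\le\delta(2\rho+1)$. Since $E$ is nonincreasing, every $t\ge t_*$ with $\|z(t)\|\le\delta$ satisfies
$$\max\{E(t),2F(\theta(t))\}\le\mathcal T+12\rho^2\delta=\mathcal T+\eta .$$
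By (13), this covers $T\le t\le\delta\gamma/(2\rho)$ for small $\sigma$. As $\mathcal R(x(t))\le\|\theta(t)\|^2$, part (i) follows. We also record that
$$E(t_*)\le Q(y)+\eta,\qquad\|z(t_*)\|\le\eta. \tag{15}$$

**Step 3: The limit.** Choose $\eta'\in(0,\eta]$ such that
$$\big(\sqrt{Q(y)+\eta'}+2\eta'\big)^2<Q(y)+\eta,$$
and run Steps 1 and 2 with $\eta'$ in place of $\eta$. Take $R=\sqrt{Q(y)}+4$ in (7). By Lemma 2, the constants $c,\nu,f_0$ depend only on $\psi,A,y$. Choose $\lambda_0$ such that
$$Q(y)+2\le2\lambda_0f_0,\qquad\frac{\sqrt2}{c\nu}\Big(\frac{Q(y)+1}{2\lambda_0}\Big)^\nu\le\eta'.$$
For $\lambda\ge\lambda_0$, (15) gives
$$\|z(t_*)\|+\Psi(E(t_*))\le\sqrt{Q(y)+\eta'}+2\eta'<\sqrt{Q(y)+\eta}<R. \tag{16}$$
By Lemma 1, $\theta(t)$ converges to a point $\theta_\infty\in\mathcal M$ whose norm is at most the left-hand side of (16). This proves (ii). ∎

#### 3.5.4 Proof of Proposition 2

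Constants here depend only on $s$ and $\lambda$. Taking $c$ small in the statement forces $\sigma$ to be small. In example (5),
$$\nabla_{w_j^+}f=2(Dr)\overline{w_j^+},\qquad\nabla_{w_j^-}f=r\,\overline{w_j^-},\qquad|r+y|\le\|\theta\|^2 .$$
In particular,
$$\|\nabla f\|^2\ge8s^2f\,\|\theta\|^2. \tag{17}$$

**Step 1: The plus block grows first.** The vectors $u_j^\pm=(w_j^\pm,\sqrt\gamma z_j^\pm)$ solve $u'=H^\pm(r(t))u$, where
$$H^\pm(r)=\begin{pmatrix}G^\pm(r)&0\\0&0\end{pmatrix}-\begin{pmatrix}I&-\gamma^{-1/2}I\\-\gamma^{-1/2}I&\gamma^{-1}I\end{pmatrix}.$$
The subtracted matrix is positive semidefinite. The symmetric matrix $G^+$ has eigenvalues $\pm2\lambda|Dr|$, and $G^-$ has eigenvalues $\pm\lambda|r|$. So $H^+(-y)$ has one eigenvalue at least $2\lambda-1\ge1.75\lambda$, and its other eigenvalues are nonpositive.

Let $t_1$ be the first time at which $\|\theta\|=0.1$. Before $t_1$, we have $H^-(r)\preceq1.5\lambda I$ and $\|H^+(r)-H^+(-y)\|\le0.02\lambda$. Hence the cone of half-angle $\pi/4$ around the top eigenvector of $H^+(-y)$ is invariant. Inside it, the axial component grows at rate at least $1.7\lambda$.

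The linear map from $\sigma\zeta_j/\sqrt k$ to $(u_j^+,u_j^-)(0)$ has norm at most $C\sqrt\gamma$, and its inverse has norm at most $C$. The hypothesis on the $\zeta_j$ therefore gives, for $t\le t_1$,
$$\|u^+(t)\|\ge C^{-1}\sigma e^{1.7\lambda t},\qquad\|u^-(t)\|\le C\sqrt\gamma\,\sigma e^{1.5\lambda t}.$$
On this interval $\|z\|\le0.1$, so $\|u^+\|\le\sqrt\gamma$. It follows that $t_1<\infty$ and
$$\|u^-(t_1)\|\le C\gamma\,\sigma^{2/17}. \tag{18}$$

**Step 2: The energy is spent before the minus block grows.** Let $\Delta=2\lambda-E$, so that $\Delta(0)\ge-C\sigma^2$. By (3),
$$\Delta'=2N^2/\gamma\ge\lambda^2\|\nabla f\|^2/\gamma.$$
The speed is bounded before $t_1$. So the trajectory spends a time at least $1/C$ in the region $0.05\le\|\theta\|\le0.1$, where $f\ge1/2$. By (17), $\Delta(t_1)\ge1/(C\gamma)$ for small $\sigma$.

At all times, $\Delta\le\lambda(|y|^2-|r|^2)\le C\|\theta\|^2$. Together with (17), this gives $\Delta E\le CN^2$ for $t\ge t_1$. Therefore
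$$\big(\log(\Delta/E)\big)'\ge\frac1{C\gamma}.$$

On $\{f\le1/2\}$ we have $\|\theta\|^2\ge\sqrt2-1$. By (17), inequality (7) then holds with $\nu=f_0=1/2$ and $R=\infty$. Hence there is a time $t_2\le t_1+C\gamma\log(1+\gamma)$ at which $E\le\lambda$ and $\Psi(E)\le1/2$.

Since $H^-\preceq CI$ at all times, (18) yields
$$\|z^-(t_2)\|\le C\gamma\,\sigma^{2/17}e^{C\gamma\log(1+\gamma)}\le\tfrac12$$
when $c$ is small. Lemma 1 now gives convergence to an interpolant with $\|\theta_\infty^-\|\le1$, so $|x_\infty^-|\le1$. The imaginary part of $Ax_\infty=y$ forces $s|x_\infty^+|\ge1/2$. ∎

## 4. Discrete Setting

Explicit Euler steps of size $h$ for (2) read
$$\theta_{\tau+1}=\theta_\tau-h\big(\lambda\nabla f(\theta_\tau)+\theta_\tau-z_\tau\big),\qquad z_{\tau+1}=z_\tau+\frac h\gamma(\theta_\tau-z_\tau). \tag{19}$$
Eliminating the anchor gives the following scheme.

> **Algorithm 1.** Set $\theta_0=\theta(0)$ and $\theta_1=\theta_0+h\theta'(0)$. For $\tau\ge1$, compute
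> $$\theta_{\tau+1}=\theta_\tau+\Big(1-h-\frac h\gamma\Big)(\theta_\tau-\theta_{\tau-1})-h\lambda\Big(1-\frac h\gamma\Big)\big(\nabla f(\theta_\tau)-\nabla f(\theta_{\tau-1})\big)-\frac{h^2\lambda}{\gamma}\nabla f(\theta_\tau).$$

This is the inertial recursion of [8], with constant coefficients and a different tuning. Each step uses one new gradient of the unpenalized loss.

### 4.1 Convergence result

**Theorem 3.** *Under the hypotheses of Theorem 2(ii), there is $C'$, independent of $k$, $\sigma$ and $\gamma$, such that the following holds for $0<h\le\sigma^{C'}$. With probability at least $1-\sigma$, Algorithm 1 converges to a point $\theta_\infty$ with*
$$Ag(\theta_\infty)=y,\qquad\mathcal R(g(\theta_\infty))\le\|\theta_\infty\|^2\le Q(y)+\eta .$$
*In particular, Corollary 1 applies to its limit.*

### 4.2 Proofs

**Step 1: Tracking until $t_*$.** Work on the event used for Theorem 2. On the set $\{\|\theta\|\le\rho+2,\ \|z\|\le2\}$, the field of (2) is bounded and Lipschitz, uniformly in $k$ and $\gamma$. The standard error bound for Euler's method shows that the state at $\tau_*=\lceil t_*/h\rceil$ is within $Che^{CT}$ of $(\theta,z)(t_*)$.

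Recall that $T$ is a constant multiple of $\log(1/\sigma)$. The error is thus smaller than any prescribed constant when $C'$ is large.

Let $L$ be a Lipschitz constant of $\lambda\nabla f$ on the ball of radius $R+1$, and put $q=1-h(L+2)/2$. Write $E_\tau$ for the energy at step $\tau$. By the strict inequality in (16), for large $C'$ we have $q>0$ and
$$E_{\tau_*}\le2\lambda f_0,\qquad\|z_{\tau_*}\|+q^{-1}\Psi(E_{\tau_*})<\sqrt{Q(y)+\eta}<R. \tag{20}$$

**Step 2: A discrete length inequality.** In the variables $(\theta,\sqrt\gamma z)$, scheme (19) is gradient descent on $E/2$. The gradient of $E/2$ is $(L+2)$-Lipschitz where $\|\theta\|\le R+1$. Its squared norm is $N^2/\gamma$, where
$$N^2=\|\theta-z\|^2+\gamma\|\lambda\nabla f(\theta)+\theta-z\|^2 .$$

Suppose that $\|\theta_\tau\|\le R$ and $E_\tau\le E_{\tau_*}$. For small $h$, the next step has length at most one, and the descent lemma gives
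$$E_{\tau+1}\le E_\tau-2qhN_\tau^2/\gamma. \tag{21}$$
If $E_\tau=0$, the iteration is stationary. Otherwise (9) applies, because it is a pointwise inequality. By concavity of $\Psi$,
$$\Psi(E_{\tau+1})\le\Psi(E_\tau)-qhN_\tau/\gamma\le\Psi(E_\tau)-q\|z_{\tau+1}-z_\tau\|.$$
Summing from $\tau_*$, we obtain
$$\|\theta_{\tau+1}\|\le\|z_{\tau_*}\|+\sum_{i=\tau_*}^{\tau}\|z_{i+1}-z_i\|+\Psi(E_{\tau+1})\le\|z_{\tau_*}\|+q^{-1}\Psi(E_{\tau_*}).$$
By (20) and induction, these estimates hold for every $\tau\ge\tau_*$.

The anchors have finite length, so they converge. Inequalities (9) and (21) force $E_\tau\to0$. Thus $\theta_\tau$ converges to a point of $\mathcal M$, and (20) bounds its squared norm by $Q(y)+\eta$. ∎
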